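# Predicting the Inspheres Encountered in Sphere Methods for LP is PSPACE-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract**

Take the linear program (LP) of minimizing $cx$ subject to $Ax\ge b$, with $A$ of order $m\times n$. Each iteration of the sphere method (SM) finds a largest inscribed ball centered on an objective plane, and takes long descent steps from its center. These centers lie on one parametric path, but the method encounters only some of the inspheres along it. We ask which ones. For the SM with exact centering and the three descent steps analyzed in Murty [10], or any nonempty subset of them, we prove that deciding whether a given insphere is encountered is PSPACE-complete. Here $n$ is part of the input and the LP is nondegenerate. By contrast, membership in the path can be tested in polynomial time. The proof makes the descent steps iterate a map computed by a Boolean circuit. It also shows that these versions can take $2^{\Omega(m)}$ iterations, so the $O(m)$ bound claimed in [10] fails for them.

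**Key words:** Linear program (LP), sphere methods, inspheres, path of centers, descent steps, PSPACE-completeness.

## 1. Introduction

We study the LP

$$\text{Minimize } cx\quad\text{subject to}\quad Ax\ge b, \tag{1}$$

with rational data. The vector $c$ and the $m$ rows $A_{i.}$ have Euclidean length 1, and the feasible set $K\subset R^n$ is a polytope of full dimension.

Sphere methods originate in Murty [9] and were extended in Murty and Oskoorouchi [11]. We work with the version in Murty [10], whose centering step is exact, and show that its iterations can carry out any computation that uses polynomial space.

## 2. Notation

Items 2–4 follow [10].

1. $s_i(x)=A_{i.}x-b_i$ is the distance from $x\in K$ to the $i$-th constraint hyperplane.
2. $[t_{min},t_{max}]$ is the range of $cx$ on $K$.
3. $(x[t],\delta[t])$ is an optimum solution of
$$\text{Maximize }\delta\quad\text{subject to}\quad s_i(x)\ge\delta\ \ (i=1,\dots,m),\quad cx=t. \tag{2}$$
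The curve $x[t]$ is the **path of centers**.
4. $B[t]$ is the insphere with center $x[t]$ and radius $\delta[t]$. Its **touching set** is $T[t]=\{i:s_i(x[t])=\delta[t]\}$.
5. The LP is **regular** if the following uniqueness and nondegeneracy conditions hold:
   - (2) has a unique optimum for each $t$ in the range;
   - for every $(x,\delta)$, the vectors $(A_{i.},-1)$ with $s_i(x)=\delta$ are linearly independent;
   - for every $x$, the rows $A_{i.}$ with $s_i(x)=0$ are linearly independent.
6. In a regular LP, $|T[t]|$ is $n$ or $n+1$. A **breakpoint** is a value $t\in(t_{min},t_{max})$ with $|T[t]|=n+1$. These are the values where $T[t]$ changes, and each is determined by its touching set.
7. A **program** is a list of **gates** $y_l=\max\{g_l,g'_l\}$, $l=1,\dots,N$. The two **pieces** $g_l,g_l'$ are affine functions of $t,y_1,\dots,y_{l-1}$. Evaluating the gates in order gives a vector $Y(t)$. A gate **ties** at $t$ if its pieces are equal at $(t,Y(t))$.

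## 3. Encountered Inspheres, and the Question Studied Here

Problem (2) is a parametric LP, and such problems can have exponentially many breakpoints, Murty [8]. Murty [10] observes that the descent steps jump over breakpoints, so that only the inspheres actually encountered matter, and claims that there are $O(m)$ of them. This suggests a question: *can we tell which inspheres will be encountered without running the method?*

For regular LPs and the basic versions defined in Section 4, the answer is as follows (Theorems 7 and 8).

| Question | Whole path of centers | Inspheres encountered |
|---|---|---|
| Is a given set a touching set? | in P | PSPACE-complete |
| Does a given constraint ever touch? | NP-complete | PSPACE-complete |
| How many breakpoints are there? | #P-complete | PSPACE-hard, even to approximate |

The closest earlier work concerns pivoting and active set methods.

- Disser and Skutella [3] proved NP-hardness for predicting the simplex method, and for analogous questions on parametric LPs.
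- Adler, Papadimitriou and Rubinstein [1] designed a pivot rule whose path is PSPACE-complete to predict. They also showed that the path of the parametric (shadow vertex) rule can be recognized in polynomial time.
- Fearnley and Savani [5] proved PSPACE-completeness for Dantzig's rule, and Disser and Mosis [2] transferred the hardness to Wolfe's method.
- Morin, Prabhu and Zhang [7] gave exponential examples for the gravitational method, a forerunner of the SM.

The first column of the table adapts [1, 3] to inspheres. The main result is the second column, for which we know no precedent for the SM. Every center of the SM lies on a path of the tractable kind identified in [1], so the additional hardness comes from the jumps.

Several ingredients of the proof are known. Evaluating a circuit by an LP goes back to Dobkin, Lipton and Reiss [4]. Repeated folding of an interval underlies the cubes of Klee and Minty [6]. Attaching a counter to a machine configuration is as in [1], and alternating between two outputs resembles the two circuits of [5]. Theorems 1 and 2 use stereographic projection and an exact penalty, both classical.

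## 4. The Versions of SM Covered

**Assumptions:** The LP is regular, and the tolerance $\varepsilon$ is a fixed rational number in $(0,1/20]$.

**Centering step:** Given an interior point with objective value $\bar t$, find the largest breakpoint $t\le\bar t$. If there is none, output $x[t_{min}]$ and stop. Otherwise $x[t]$ is the center for this iteration, and we say that $B[t]$ is **encountered**.

**Descent steps:** A step goes from the center to the boundary of $K$, and then retreats by the distance $\varepsilon$ (or by half the step, if that is less). The directions analyzed in [10] are:

- **D1:** the steepest descent direction $-c^T$.
- **D2:** the direction $x[t-\alpha]-x[t]$ of the path of centers, for small $\alpha>0$.
- **D3:** the direction $x[t]-x[t']$, where $x[t']$ is the preceding center. In the first iteration D1 replaces it.

The candidate point with the least objective value starts the next iteration. A **basic version** uses a fixed nonempty subset of D1–D3.

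Implementations add further steps [11]. Our hardness results allow finitely many extra candidates in each iteration, chosen by any rule from these classes:

- **E1:** interior points of $K$ in the affine subspace through the center spanned by D1–D3.
- **E2:** interior points of $K$ on a ray starting anywhere in $B[t]$. The direction is a nonnegative combination of $-c^T$ and the projected gradients $-c^T+(A_{i.}c^T)A_{i.}^T$, $i\in T[t]$.
- **E3:** the result of a step in the direction $x[t]-x[t'']$, where $x[t'']$ is any earlier center.

A version of **Type I** takes at least one of D1–D3 in every iteration, and may add E1 and E2. A version of **Type II** takes D1 or D2 in every iteration, and may add D3 and E1–E3. Basic versions are of Type I.

## 5. How to Encode a Circuit in an LP

Let $k\ge1$ and $M=2^k$. A **jump map** is a function $f:\{0,\dots,M-1\}\to\{-1,\dots,M-2\}$ such that $f(j)<j$, and $j-f(j)$ is odd whenever $f(j)\ge0$.

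The parity condition costs only one binary digit. If $\tilde f$ satisfies just $-1\le\tilde f(i)<i$, then for $p\in\{0,1\}$ the formula

$$f(2i+p)=\begin{cases}2\tilde f(i)+1-p&\text{if }\tilde f(i)\ge0,\\-1&\text{otherwise}\end{cases} \tag{3}$$

defines a jump map with the same orbits, apart from the last digit.

We are given a Boolean circuit $\mathcal C$ computing a jump map $f$ and a function $\chi:\{0,\dots,M-1\}\to\{0,1\}$. Put $f(-1)=-1$, and for $p\in\{0,1\}$ define

$$F_p(j)=f(j)\ \text{ if } p\not\equiv j \pmod 2,\qquad F_p(j)=f(f(j))\ \text{ if } p\equiv j\pmod 2.$$

The plan is to make the path of centers evaluate $\mathcal C$ at the integer nearest to $t$. The constraints that force this evaluation will be too loose to stop a descent step. Two other constraints, which never touch an insphere, will stop the step at the level computed by the circuit.

**Step 1: The program.** An absolute value is one gate. For an affine function $g$, we write $\langle g\rangle$ for the linear form $y-y'$ in two new gates $y=\max\{0,g\}$ and $y'=\max\{0,g-1\}$. Its value lies in $[0,1]$, and equals 0 when $g\le0$ and 1 when $g\ge1$. The gates are the following.

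- **(P1)** $e=\max\{0,-t-\frac12\}$. Write $r_k$ for the form $t+e+\frac12$.
- **(P2)** $r_i=|r_{i+1}-2^i|$ for $i=k-1,\dots,0$, and $v=|r_0-\frac12|$.
- **(P3)** The address bits $a_i=\langle\frac12+8(r_{i+1}-2^i)\rangle$, for $0\le i<k$.
- **(P4)** A circuit of NAND gates with inputs $a_i$. A NAND gate with inputs $a,a'$ is represented by $\langle5-3a-3a'\rangle$.

  The circuit first forms an integer $j$. Digit $i$ of $j$ is $a_i$, complemented if an odd number of $a_{i+1},\dots,a_{k-1}$ are 0. It then outputs $o=\chi(j)$ and the $k$ binary digits $o_{p,i}$ of $F_p(j)+1$, for $p=0,1$. Write $\tau_p=-\frac9{10}+\sum_i2^io_{p,i}$.
- **(P5)** $z_p=\max\{-\tau_p,\ \frac14-t-e\}$, for $p=0,1$.
- **(P6)** $u=\max\{0,\ o-\frac12-2v\}$.

There are $N=O(k+|\mathcal C|)$ gates. The coefficients of the variables in all these forms are at most $G=8M$ in absolute value.

**Step 2: Constants.** Put

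$$\rho=\frac1{1000M},\qquad\kappa=\frac1{5G},\qquad\zeta=\frac{\rho}{(1+G)^{N+1}}.$$

From now on $(t,y)$ is a free variable in $R^{N+1}$. Let

$$\Omega=\{(t,y):-1\le t\le M,\ |y_l|\le100M^2\text{ for all }l\}.$$

Choose an integer $D$ of polynomial size such that, on $\Omega$, the function $\sum_l\kappa^ly_l$ and all the functions $y_l-g_l$, $y_l-g_l'$ are at most $D/5$ in absolute value. Put

$$\eta=\rho/D,\qquad h(y)=D-\sum_l\kappa^ly_l .$$

**Step 3: The constraints.** Let $\varphi_1,\dots,\varphi_{m-1}$ be the following affine functions of $(t,y)$:

- **(i)** $\varphi_1=\eta h$;
- **(ii)** $\eta(h+y_l-g)$, for every gate $l$ and each of its two pieces $g$;
- **(iii)** $(t+e+z_p)/4$, for $p=0,1$;
- **(iv)** for Type II only, $(a_i+20\rho)/4$ and $(1-a_i+20\rho)/4$, for $0\le i<k$.

Let $\alpha_i$ be the gradient of $\varphi_i$. Since $\Omega$ contains a unit ball, the choice of $D$ gives $\|\alpha_i\|\le\rho$ in (i) and (ii). In (iii) and (iv), $\|\alpha_i\|<1$.

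The LP has the $n=N+2$ variables $x=(t,y,w)$ and the objective $cx=t$. Its constraints are $s_i(x)\ge0$, where

$$s_i(x)=(1+\lambda_i)\varphi_i(t,y)-\lambda_iw,\quad\lambda_i=\frac{1-\|\alpha_i\|^2}{1+\|\alpha_i\|^2}\quad(i<m),\qquad s_m(x)=w. \tag{4}$$

**Step 4: Perturbation.** Add $\gamma^i$ to $\varphi_i$ for each $i<m$, where $0<\gamma\le\eta\zeta$ is fixed in the proof of Theorem 4. In (i) and (ii) this amounts to adding $\gamma/\eta$ to $h$, and adding $(\gamma-\gamma^i)/\eta\in[0,\zeta]$ to the piece occurring in $\varphi_i$. The functions in (iii) and (iv) increase by less than $\rho/4$.

Unless stated otherwise, $h$, the pieces and $Y(t)$ now refer to the perturbed data. On $\Omega$ we have

$$3D/4\le h\le5D/4,\qquad|y_l-g|\le D/4\ \text{ for each piece }g\text{ of gate }l. \tag{5}$$

## 6. Results on the Path of Centers

**Theorem 1:** The gradients of the functions (4) are rational unit vectors. Let $\varphi=\min_{i<m}\varphi_i$.

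(a) For fixed $(t,y)$, the maximum of $\min_is_i$ over $w$ is $\varphi(t,y)$, and is attained only at $w=\varphi(t,y)$. The minimizing indices there are $m$ and those $i$ with $\varphi_i=\varphi$.

(b) If $w\ge0$ and $\varphi\ge w/2$, then $x\in K$. If $x\in K$, then $\varphi\ge0$.

**Proof:** The gradient of $s_i$ is $(2\alpha_i,\ \|\alpha_i\|^2-1)/(1+\|\alpha_i\|^2)$, which has length 1. Also $0<\lambda_i\le1$.

If $w<\varphi$, then $s_m<\varphi$. If $w>\varphi$, then $s_i<\varphi$ for any $i$ with $\varphi_i=\varphi$. At $w=\varphi$ we have $s_i-\varphi=(1+\lambda_i)(\varphi_i-\varphi)$. This proves (a). Part (b) follows from (4) and $0<\lambda_i\le1$. □

**Theorem 2:** For every $t$, the minimum of the functions (i) and (ii) has the unique maximizer $y=Y(t)$, with value $\eta h(Y(t))$.

**Proof:** Write $Y=Y(t)$. In each gate $l$ choose a piece that attains the maximum at $(t,Y)$, and let $q_l(y)$ be $y_l$ minus that piece. Then

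$$q_l(y)=(y_l-Y_l)-\sum_{i<l}\beta_{li}(y_i-Y_i),\qquad|\beta_{li}|\le G.$$

Define $\pi_N,\dots,\pi_1$ by $\pi_i=\kappa^i+\sum_{l>i}\pi_l\beta_{li}$. Backward induction gives

$$|\pi_i-\kappa^i|\le\frac{2G\kappa^{i+1}}{1-\kappa}\le\frac{\kappa^i}2 .$$

So every $\pi_i$ is positive, and so is $\pi_0=1-\sum_{l\ge1}\pi_l$. The definition of the $\pi_l$ gives $h(y)=h(Y)-\sum_l\pi_lq_l(y)$. Hence the minimum in the theorem, divided by $\eta$, is at most

$$h(Y)+\min\{0,q_1,\dots,q_N\}-\Big(\pi_0\cdot0+\sum_{l\ge1}\pi_lq_l\Big)\le h(Y).$$

The last inequality compares a minimum with an average having positive weights. Equality forces all $q_l=0$, that is, $y=Y$. At $y=Y$ no piece exceeds its gate, so the value $\eta h(Y)$ is attained. □

For $0\le j<M$, let $W_j=[j-\frac38,j+\frac38]$.

**Theorem 3:** The following hold along $(t,Y(t))$.

(a) On $W_j$ only $v$ and $u$ can tie. The gate $v$ ties at exactly one point $t_j$ of $W_j$, and $|t_j-j|<\rho$.

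(b) If $\chi(j)=1$, the second piece of $u$ attains the maximum on a subinterval of $W_j$ containing $t_j$. Its two ends are within $\rho$ of $j\pm\frac14$, and they are the only ties of $u$ in $W_j$. At all $t$ outside these subintervals, the second piece is smaller than the first.

(c) On $W_j$ the values $e,a_i,z_0,z_1$ are constant. The value of $e$ does not depend on $j$, and $|e|<\rho$. The value of $z_p$ depends only on $F_p(j)$, and $|z_p+F_p(j)+\frac1{10}|<\rho$. Each $a_i$ is within $\rho$ of 0 or 1, and different $j$ give different 0–1 vectors.

(d) No gate ties for $t\le-\frac35$ or $t\ge M$.

(e) For all $t$ we have $Y_l\ge-M$, $\ t+e+z_p\ge\frac14-\rho$, and $-\rho\le a_i\le1+\rho$. For $t\in[-1,M]$ we have $|Y_l|\le20M$. Finally, $h(Y(t))\to-\infty$ as $|t|\to\infty$.

**Proof:** *The unperturbed program.* If $|t-j|\le\frac12$, then $r_k\in[j,j+1]$. Each fold in (P2) maps a unit interval with integer ends isometrically onto another such interval, so $v=|t-j|$.

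On $W_j$, every $r_{i+1}$ is at distance at least $\frac18$ from the integers. Thus $a_i$ is exactly the leading digit of the $(i+1)$-digit integer $\lfloor r_{i+1}\rfloor$. The next fold keeps the remaining digits if $a_i=1$ and complements them if $a_i=0$. So (P4) recovers $j$, and $\tau_p=F_p(j)+\frac1{10}$.

On $W_j$, the argument of every $\langle\cdot\rangle$ is at most $-\frac12$ or at least $\frac32$. Also $t-\tau_p>\frac12$, so $z_p=-\tau_p$. Hence, in every gate other than $v$ and $u$, the pieces differ by at least $\frac1{10}$ throughout $W_j$. The second piece of $u$ equals $\chi(j)-\frac12-2|t-j|$ there. Outside the intervals $W_j$ we have $v\ge\frac38$, so this piece is at most $-\frac14$.

For $t\le-\frac35$ we have $r_k=0$, and for $t\ge M$ we have $r_0=t-M+\frac32$. In both cases $|r_{i+1}-2^i|\ge1$ for all $i$, and $v\ge\frac12$. The pieces of $z_p$ differ by at least $\frac1{10}$: in the first case one lies in $\frac9{10}+\mathbb Z$ and the other is $\frac34$, and in the second case $t-\tau_p\ge1$. So the pieces of every gate differ by at least $\frac1{10}$ in these ranges.

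The bounds in (e) are read directly from (P1)–(P6), with room for a change of $\rho$. Moreover $e\to\infty$ as $t\to-\infty$, and $v\to\infty$ as $t\to\infty$. Since all gates are bounded below, this gives the limit in (e).

*The perturbed program.* By induction, the perturbation changes $Y_l(t)$ by at most $\zeta(1+G)^{l-1}$. So it changes each piece, and each form named in Step 1, by less than $\rho$, uniformly in $t$. The gaps of $\frac1{10}$ therefore keep their signs. This proves (d), (e) and the first sentence of (a).

On $W_j$, the difference of the pieces of $v$ is affine with slope $\pm2$, and is within $2\rho$ of its unperturbed value. This gives the rest of (a).

On $W_j$, the two gates of a form $\langle g\rangle$ either both select their constant pieces or both select the pieces containing $g$. In the second case $g$ cancels in the difference. So each such form takes one of two fixed values, according to its Boolean value alone. This proves (c).

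In particular $o$ is constant on $W_j$. There the second piece of $u$ minus the first is a constant minus $2|t-t_j|$, and it is everywhere within $2\rho$ of its unperturbed value. This proves (b). □

**Theorem 4:** One can choose $\gamma$ in polynomial time so that the LP is regular. Its feasible set is a polytope of full dimension, $[-1,M]\subset(t_{min},t_{max})$, and

$$x[t]=\big(t,\,Y(t),\,\eta h(Y(t))\big),\qquad\delta[t]=\eta h(Y(t))\le2\rho .$$

The set $T[t]$ consists of the indices $1$ and $m$, together with the constraints (ii) whose pieces attain the maximum in their gates. The breakpoints are exactly the values where a gate ties, and only one gate ties at each.

**Proof:** By Theorem 3(e), $h(Y(t))\le2D$, so $\eta h(Y(t))\le2\rho$. The functions (iii) and (iv) exceed $2\rho$ at $(t,Y(t))$. Theorems 1 and 2 now give, for every real $t$, the stated unique solution of (2) and the stated touching set.

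By (5) and Theorem 3(e), $\delta[t]>0$ on $[-1,M]$ and $\delta[t]<0$ for large $|t|$. Each section of $K$ by an objective plane is bounded, because it is a superlevel set of a concave function with a unique maximizer. So $K$ is a polytope of full dimension.

Suppose that the vectors $(A_{i.},-1)$ with $s_i(x)=\delta$ are dependent for some $(x,\delta)$. A minimal dependence $\sum_i\nu_i(A_{i.},-1)=0$ can be scaled to have coefficients of polynomial size, and it implies $\sum_i\nu_ib_i=0$.

The matrix $A$ does not depend on $\gamma$, and Step 4 subtracts $(1+\lambda_i)\gamma^i$ from $b_i$ for $i<m$. Some $\nu_i$ with $i<m$ is nonzero. Hence $\sum_i\nu_ib_i$ is a nonzero polynomial in $\gamma$ whose coefficients have polynomial size. Cauchy's root bound excludes a root at $\gamma=2^{-P}$, where $P$ is a suitable polynomial in the size of the data. The same argument applies to the rows $A_{i.}$ with $s_i(x)=0$. So the LP is regular.

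Finally, $|T[t]|$ equals $n$ plus the number of gates that tie at $t$, and all ties lie in $[-1,M]$. This proves the last assertion. □

## 7. Analysis of the SM on These LPs

Let $i^*$ be the constraint (ii) belonging to the second piece of $u$.

**Theorem 5:** For either type, the construction produces from $\mathcal C$, in polynomial time, a regular LP with $m,n=O(k+|\mathcal C|)$ that has the following property. Started at an interior point with objective value $j+\frac1{10}$, where $0\le j<M$, every version of that type encounters exactly

$$B[t_j],\ B[t_{f(j)}],\ B[t_{f(f(j))}],\ \dots,$$

and stops when the orbit reaches $-1$. Moreover, $i^*\in T[t_j]$ if and only if $\chi(j)=1$.

**Proof:** The last assertion follows from Theorems 3(b) and 4.

By Theorems 3 and 4, an iteration starting with objective value in $[j+\frac1{20},j+\frac15]$ has center $x[t_j]$ if $0\le j<M$, and stops if $j=-1$. So consider an iteration with center $x[t_j]$. Unless it is the first, we assume inductively that the preceding center was $x[t_{j'}]$ with $f(j')=j$. It suffices to prove that its best candidate has objective value in

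$$[f(j)+\tfrac1{20},\ f(j)+\tfrac15]. \tag{6}$$

Put $L=f(j)+\frac1{10}$. Choose $p\not\equiv j\pmod2$, and let $p'=1-p$. At the center, Theorem 3(c) gives

$$|e+z_p+L|<2\rho,\qquad e+z_{p'}>-L-2\rho. \tag{7}$$

Scale all directions to have $t$-component $-1$. We claim that

$$e+z_p\text{ is constant, and }e+z_{p'}\text{ is nondecreasing, along D1, D2 and D3.} \tag{8}$$

D1 changes only $t$. Along D2 both quantities are constant by Theorem 3(c). For D3, the integers $j'$ and $j$ have opposite parity, so

$$F_p(j')=f(f(j'))=f(j)=F_p(j),\qquad F_{p'}(j')=j>F_{p'}(j).$$

By Theorem 3(c), $e$ and $z_p$ agree exactly at the two centers, and $z_{p'}$ is larger at the current one. This proves (8).

Also, by Theorem 1(b) and Step 4,

$$t+e+z_p\ge-\rho\quad\text{throughout }K. \tag{9}$$

We now examine the candidates. Case 1 gives the upper bound in (6), and Cases 2–4 give the lower bound.

**Case 1: The required step.** This is one of D1–D3 for Type I, and D1 or D2 for Type II. Follow its ray down to the level $t=L+6\rho$.

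The $y$-components of the direction are 0 for D1 and at most 8 in absolute value for D2. For D3 they are at most $80M$ in absolute value, since $|Y_l|\le20M$ and $t_{j'}-t_j\ge\frac12$. The value of $t$ falls by at most $M$, so $(t,y)$ stays in $\Omega$.

All centers lie in the hyperplane $w=\eta h(y)$, whose equation does not involve $t$. So the ray lies in this hyperplane, and (5) gives $0<w\le2\rho$ on the segment considered. On this segment:

- the functions (i) and (ii) are at least $w/2$, by (5);
- the functions (iii) are at least $\rho$, by (7) and (8);
- for Type II, the functions (iv) are constant and exceed $2\rho$.

By Theorem 1(b), the segment lies in $K$. The step therefore gives objective value at most $L+6\rho+\varepsilon<f(j)+\frac15$.

**Case 2: Candidates from D1–D3 and E1.** By (8), $e+z_p$ is constant on the whole affine subspace in E1. By (7) and (9), its points in $K$ satisfy $t\ge L-3\rho>f(j)+\frac1{20}$.

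**Case 3: Candidates from E2.** The touching constraints are those of kinds (i) and (ii), and constraint $m$. All of them satisfy $|A_{i.}c^T|\le2\rho$. So each projected gradient has $t$-component at most $-(1-4\rho^2)$, and its other components are at most $2\rho$ in absolute value. Along any direction allowed in E2, the quantity $e+z_p$ therefore changes by at most $5\rho$ per unit decrease of $t$.

The ray starts within $2\rho$ of the center, so $e+z_p<-L+6\rho$ at its start. When it reaches the level $t=L-\frac1{20}$, the value of $t$ has fallen by less than $2M$. At that point

$$t+e+z_p<-\tfrac1{20}+6\rho+10M\rho<-\rho .$$

By (9), the ray has already left $K$. So the candidate has objective value greater than $f(j)+\frac1{20}$.

**Case 4: Candidates from E3, for Type II.** The earlier center differs from the current one in some address bit $a_i$. Suppose that $a_i<\rho$ at the current center and $a_i>1-\rho$ at the earlier one; the opposite case is symmetric.

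Along the ray, $a_i$ falls by at least $1/(2M)$ per unit decrease of $t$. The constraints (iv) imply $a_i\ge-21\rho$ on $K$. So $t$ falls by at most $44M\rho<\frac1{20}$, and stays above $f(j)+\frac1{20}$.

This establishes (6). □

## 8. The Complexity of Predicting the SM

We count as iterations those that encounter an insphere. In the complexity statements, the input LP is promised to be regular.

**Theorem 6:** For either type and every $k$, there is a regular LP with $m,n=O(k)$ and data of polynomial size on which every version of that type takes $2^k$ iterations from a suitable starting point. One constraint touches exactly every second insphere encountered.

**Proof:** Apply Theorem 5 to $f(j)=j-1$ and $\chi(j)=j\bmod2$, which have circuits of size $O(k)$. Start at $x[M-1+\frac1{10}]$. □

**Theorem 7 (the whole path):** Let $t$ range over $(t_{min},t_{max})$.

(a) Whether a given set $S$ equals $T[t]$ for some $t$ can be decided in polynomial time.

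(b) Deciding whether a given index belongs to some $T[t]$ is NP-complete.

(c) Counting the breakpoints is #P-complete under Turing reductions.

**Proof:** (a) By complementary slackness in (2), $S$ is a touching set if and only if both of the following systems are feasible:

$$\delta>0,\qquad s_i(x)=\delta\ \ (i\in S),\qquad s_i(x)>\delta\ \ (i\notin S);$$

$$\pi\ge0,\qquad\sum_{i\in S}\pi_i=1,\qquad\sum_{i\in S}\pi_iA_{i.}=\mu c .$$

Both can be tested by linear programming. This also puts (b) in NP and (c) in #P, with $S$ as the certificate and $|S|=n+1$ in (c).

(b) Take $f\equiv-1$, and let $\chi$ be computed by a given circuit. By Theorems 3(b) and 4, $i^*$ touches some insphere if and only if $\chi$ is satisfiable.

(c) Construct a second LP in which the constant $\frac12$ in (P6) is replaced by 2, using values of $D,\eta,\gamma$ that serve for both LPs. In the second LP, $u$ never ties. Since $u$ is the last gate, all other ties are unchanged. By Theorems 3(b) and 4, the two numbers of breakpoints differ by exactly $2|\chi^{-1}(1)|$. □

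**Theorem 8 (the inspheres encountered):** Fix a basic version of the SM. Given an LP and a rational interior starting point, it is PSPACE-complete to decide each of the following:

(a) whether a given set $S$ is the touching set of an encountered insphere;

(b) whether a given constraint touches an encountered insphere.

Moreover, there is a constant $\theta>0$ such that approximating the number of iterations within a factor $2^{m^\theta}$ is PSPACE-hard.

The hardness assertions hold for every version of Type I or II. In the reductions, the LP, the set and the constraint depend only on the length of the input word. The word itself determines only the starting point.

**Proof:** *Membership.* We run the method while storing only the last two centers. Each is determined by $n+1$ of the equations $s_i(x)=\delta$, so it has polynomial size.

The directions are rational and of polynomial size. The objective value after a step involves one square root, which comes from the retreat by $\varepsilon$, and can be compared with rational numbers by squaring. For each step, we find the largest breakpoint not exceeding this value by running through all sets of $n+1$ indices with the test in Theorem 7(a). If some step has no such breakpoint, the method stops. Otherwise the lowest of these breakpoints gives the next center. All this uses polynomial space.

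*Hardness.* Fix a deterministic machine that decides a PSPACE-complete language in polynomial space. For words of length $\ell$, encode its configurations by integers $0\le\omega<Q=2^q$, where $q\ge\ell$ is polynomial in $\ell$. Let $\operatorname{next}(\omega)$ be the successor configuration, with halting configurations and invalid codes left fixed. The machine halts within $Q-1$ steps.

Define $\tilde f$ on $\{0,\dots,2Q^2-1\}$ as follows. For $i<Q^2$, put $\tilde f(i)=i-1$. For $i=Q^2+CQ+\omega$ with $0\le C,\omega<Q$, put

$$\tilde f(i)=\begin{cases}Q^2+(C-1)Q+\operatorname{next}(\omega)&\text{if }C>0,\\Q^2-1&\text{if }C=0\text{ and }\omega\text{ is accepting},\\-1&\text{otherwise.}\end{cases}$$

Then $\tilde f(i)<i$. Let $f$ be the jump map given by (3), and let $\chi(j)=1$ exactly when $j<2Q^2$. Circuits for $f$ and $\chi$, and hence the LP of Theorem 5, can be built from $\ell$ in time polynomial in $\ell$.

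For a word with initial configuration $\omega_0$, put $j_0=2\big(Q^2+(Q-1)Q+\omega_0\big)$. Start at $x[j_0+\frac1{10}]$, which is computed by evaluating the program. By Theorem 5, the first $Q$ iterations follow the computation of the machine, and $i^*$ touches none of their inspheres.

- If the machine rejects, the method then stops.
- If it accepts, the method makes $Q^2$ more iterations, and $i^*$ touches all their inspheres. Since $Q$ is even, the first of these is $B[t_{j^*}]$ with $j^*=2(Q^2-1)$.

This proves hardness in (b). For (a), take $S=T[t_{j^*}]$. This set determines the insphere, and it can be computed in polynomial time by solving the linear equation for the tie of $v$ in $W_{j^*}$.

The two possible iteration counts, $Q$ and $Q+Q^2$, have ratio greater than $2^q$. Since $m$ is polynomial in $q$, there is a $\theta>0$ with $2m^\theta<q$ for all large $q$. An approximation within the factor $2^{m^\theta}$ then distinguishes the two counts. □

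**Note 1:** Theorem 6 contradicts both the $O(m)$ bound of [10] and the assertion behind it, that a constraint which leaves the touching set does not return. One gap is in Section 7, Case 2 of that paper. The insphere guarantees a step of Euclidean length $\delta[t]$, but that length is applied there to a direction which is not a unit vector. The resulting decrease would be $\delta[t]/\mu$, where $\mu$ is the left slope of $\delta[\cdot]$ at $t$. By concavity of $\delta[\cdot]$, such a step would already reach $t_{min}$.

**Note 2:** The construction uses exact centering, unbounded dimension, and very flat polytopes. We make no claim about approximate centering, or about descent steps outside the classes of Section 4.
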